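# Approximate Reconfiguration of Unlabeled Robot Swarms with Uniform External Control on Rectangular Boards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-step model of uniform control, identical tiles on a grid board all move one cell in the direction of a global signal, unless they are blocked. Deciding whether one configuration can be turned into another is NP-hard even on a rectangle without obstacles. We show that the problem on rectangles becomes tractable when an $\varepsilon$ fraction of the cells may be wrong. Every step sequence, however long, can be replaced by one that changes direction only $2^{O(\varepsilon^{-4})}$ times and has the same effect on every configuration, up to that error. For any set of allowed directions, this gives an algorithm that comes as close to a target as possible, up to an additive $\varepsilon n$ on a rectangle with $n$ cells. Its running time is $f(\varepsilon)\,n\log n$, with $f$ doubly exponential. Both results extend to $L\times L$ boards with obstacles, provided the number of corners is bounded and sequences have $O(L)$ steps. We also prove two lower bounds. A replacement that works for all configurations can require $2^{\Omega(\varepsilon^{-1/4})}$ direction changes on a square. On a T-shaped board with three directions and no limit on length, no bounded number of direction changes suffices.

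## 1 Introduction

In the single-step model of Becker et al. [4], a swarm of unit tiles lies on a grid of open and blocked cells. A signal $N$, $E$, $S$ or $W$ moves every tile one cell in that direction, unless a wall or a stopped tile is in its way. The *reconfiguration* problem asks for a sequence of signals that turns one given configuration into another.

Caballero, Cantu, Gomez, Luchsinger, Schweller and Wylie [8] asked how simple this model can be made while planning remains intractable. They restricted the directions and the board geometry, obtained NP-completeness, and proposed rectangular boards as the next case. Exact planning is hard on those boards too [1, 2, 11], so simplifying the geometry does not by itself give an efficient planner.

For a large swarm of identical particles, it is natural to ask only that nearly all of them reach the target. The order of the steps still matters at this level of precision. Pushing a checkerboard fully west and then south fills the west half of a square, while the opposite order fills the south half. We show that on a rectangle only a coarse outline of the order matters, and that the best outline can be found in nearly linear time.

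### 1.1 Previous Work

In the single-step model, moving a designated tile to a given cell (*relocation*) is NP-complete on monotone boards with two or three directions. Reconfiguration is NP-complete on connected boards with two directions [8]. With four directions, both problems are PSPACE-complete on general boards [9]. Relocation with two directions remains NP-complete on an empty square [11]. When tiles slide maximally, reconfiguration is PSPACE-complete [3], even on hole-free boards [14].

Closest to our setting is the *trash compaction* problem of Akitaya, Aloupis, Löffler and Rounds [1]. Its hardness implies that reconfiguring identical tiles on a rectangle is NP-hard; see [2] and [13, Table 1]. Akitaya, Löffler and Viglietta [2] studied sparse and compact configurations. They observed that a push on a compact configuration only permutes its rows or columns, and Lemma 4.2 extends this observation.

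Known positive results use specially designed boards [10, 14] or special configurations and targets [1, 2, 4]. Approximation has been studied for the length of gathering sequences [13]. We know of no earlier approximation scheme for reconfiguration.

### 1.2 Our Contributions

Our main result is that, on a rectangle, a bounded number of straight runs reproduces any step sequence up to an $\varepsilon$ fraction of the cells (Theorem 4.3). The replacement does not depend on the starting configuration. It leads to an approximation scheme for every set of directions (Theorem 6.2). Table 1 lists the results.

| Geometry | Directions | Length | Result | Theorem |
|---|---|---|---|---|
| $w\times\ell$ rectangle | any | any | $2^{O(\varepsilon^{-4})}$ runs give error $\varepsilon w\ell$ | 4.3 |
| $L\times L$, $k$ corners | any | $\le\tau L$ | $2^{O((k\tau/\varepsilon)^4)}$ runs give error $\varepsilon L^2$ | 5.2 |
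| Both of the above | any | as above | nearly linear additive approximation scheme | 6.2 |
| Square | 2 | any | $2^{\Omega(\varepsilon^{-1/4})}$ runs are needed in Theorem 4.3 | 7.2 |
| T-shape scaled by $s$ | 3 | any | $\Omega(s/\log s)$ runs are needed for error below $s^2/4$ | 7.3 |

*Table 1: Results for identical tiles. The error is the number of cells whose contents differ.*

The error is measured against the area of the board, so the upper bounds are informative for swarms that fill a constant fraction of it.

The proofs view the empty cells as items that rows and columns take in turns. This is a picking sequence in the sense of fair division [6]. The key estimate, Lemma 3.1, says that two evenly paced orders of play leave almost the same items. It is in the spirit of Che and Kojima's comparison [12] of random priority with simultaneous eating [5], but it is a worst-case bound for arbitrary lists.

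## 2 Preliminaries

**Board.** Write $[n]=\{1,\dots,n\}$. A $w\times\ell$ *board* is a set $B\subseteq[w]\times[\ell]$ of open cells. All other cells are blocked. The board is *rectangular* if $B=[w]\times[\ell]$. It is a *$k$-board* if its boundary lies on at most $k$ vertical and $k$ horizontal grid lines. A rectangle is a 2-board, and any board with $k$ corners is a $k$-board.

A *segment* of a row or column is a maximal interval of open cells in it. On a $k$-board, each row and column has at most $k$ segments.

**Configurations.** A *configuration* is the set $X\subseteq B$ of cells holding tiles. The other open cells are *holes*. For finite sets, let $\operatorname{dist}(X,Y)=|X\triangle Y|$.

**Step.** Read a row segment from west to east, writing 1 for a tile and 0 for a hole. The step $W$ turns $1^a0z$ into $1^az0$ and fixes a segment without holes. Equivalently:

$$\text{append a 0, change the first 0 to a 1, and drop the first symbol.}\tag{1}$$

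The steps $E,S,N$ are symmetric.

We also use the *moving frame*, in which unobstructed tiles stand still and the walls move, as in [1, 2]. There, $W$ acts on a row segment $[\alpha,\beta]$ by creating a hole at $\beta+1$ and then filling the westmost hole of $[\alpha,\beta+1]$. The segment becomes $[\alpha+1,\beta+1]$.

**Step Sequence.** A step sequence is a word $u$ over $\{N,E,S,W\}$, and $Xu$ is the result of applying it to $X$. A *run* is a word $d^m$. An *$r$-run* word is a concatenation of at most $r$ runs. Shortening a horizontal run to length $w$, or a vertical run to length $\ell$, does not change its effect. A *rearrangement* of $u$ has the same number of each letter as $u$. On a fixed board, define

$$\operatorname{dist}(u,v)=\max_X\operatorname{dist}(Xu,Xv).$$

**Lemma 2.1.**

(a) *Fix a list of elements. The map that deletes from a set its first listed element, if there is one, preserves containment and does not increase distances.*

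(b) *Steps do not increase distances. Hence $\operatorname{dist}(puq,pvq)\le\operatorname{dist}(u,v)$ for all words $p,q,u,v$.*

(c) *On a $k$-board, $WE$ and $EW$ are within $2k\ell$ of the empty word, and $SN$ and $NS$ are within $2kw$ of it.*

*Proof.* For (a), it suffices to compare $H$ with $H\cup\{e\}$, where $e\notin H$. If $e$ is deleted from the larger set, the results are $H$ and $H$ minus at most one element. Otherwise both sets undergo the same deletion.

Part (b) follows from (a) and (1). For (c), $WE$ turns $1^a0z$ into $01^az$, which changes at most two cells of the segment. ∎

### 2.1 Problem Definitions

**Reconfiguration.** Given a board, configurations $X$ and $Y$, and a set $\Gamma$ of directions, decide whether $Xu=Y$ for some word $u$ over $\Gamma$.

**Closest Reconfiguration.** On the same input, find a word $u$ over $\Gamma$ minimizing $\operatorname{dist}(Xu,Y)$. In the *budgeted* version, the input also bounds the length of $u$. In either version, OPT denotes the minimum.

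## 3 Picking Systems

A *picking system* consists of finitely many items and agents. Each agent has a direction and an ordered list of distinct items. Agents with the same direction have disjoint lists.

The letter $d$ acts on a set $H$ of remaining items by giving a *turn* to each agent of direction $d$. The agent takes the first remaining item on its list, if there is one. We also allow a blank letter, which does nothing. The set remaining after a word $u$ is $Hu$. By Lemma 2.1(a), letters do not increase distances.

Give each letter $d$ a positive *duration* $n_d$. In a word of total duration $T$, let $\rho_dT$ be the total duration of the letters $d$. The word is *$\delta$-balanced* if, for each of the four directions $d$ and each prefix of duration $t$, the letters $d$ in that prefix have total duration within $\delta$ of $\rho_dt$.

**Lemma 3.1.** *Suppose there are at most $n_d$ agents of each direction $d$. Let $u$ and $v$ be $\delta$-balanced rearrangements of each other, of duration $T$. Then for every $H$,*

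$$\operatorname{dist}(Hu,Hv)\le 8\sqrt{\delta T}.$$

*Proof.* Restrict all lists to $H$, and discard agents whose direction does not occur. For an agent $i$ of direction $d$, put $\rho_i=\rho_d$ and $\lambda_i=\rho_d/n_d$. Then $\sum_i\lambda_i\le1$. In either word, agent $i$ has $K_i=\lambda_iT$ turns. The number of its turns in a prefix of duration $t$ lies between $\lambda_i(t-\delta/\rho_i)$ and $\lambda_i(t+\delta/\rho_i)$.

For an item $e$ on the list of $i$, let $a_i(e)$ count the items before $e$ on that list that $i$ takes under $u$. Define $b_i(e)$ likewise for $v$, and put $\Delta_i(e)=a_i(e)-b_i(e)$.

Suppose that under $u$, agent $i$ takes $e$ at the letter ending at time $t$. Agent $i$ takes its items in list order. Any other agent $j$ listing $e$ has a different direction, and it took an item preceding $e$ at each of its turns before time $t$. Thus

$$a_i(e)+1\le\lambda_i(t+\delta/\rho_i),\qquad a_j(e)\ge\lambda_j(t-\delta/\rho_j).\tag{2}$$

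The same holds for $v$, with $b$ in place of $a$.

Let $x_i(e)$ and $y_i(e)$ indicate whether $i$ takes $e$ under $u$ and under $v$, respectively. Define

$$G(e)=\sum_{i\text{ listing }e}\frac{(\Delta_i(e)+x_i(e)-y_i(e))^2-\Delta_i(e)^2}{\lambda_i}.$$

Along each list, the numerators telescope to a square. Hence $\sum_eG(e)\ge0$. There are three kinds of items.

1. If $e$ is taken under neither word, or by the same agent under both, then $G(e)=0$.

2. Suppose $e$ is taken by $i$ at time $t$ under $u$, and by $j\ne i$ at time $t'$ under $v$. By (2),
$$G(e)=\frac{2\Delta_i(e)+1}{\lambda_i}+\frac{1-2\Delta_j(e)}{\lambda_j}\le 2\Big(t-t'+\frac{2\delta}{\rho_i}\Big)+2\Big(t'-t+\frac{2\delta}{\rho_j}\Big)=\frac{4\delta}{\rho_i}+\frac{4\delta}{\rho_j}.$$
Under each word, the agents of direction $d$ take at most $\rho_dT$ items. Items of this kind therefore contribute at most $32\delta T$ in total.

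3. Suppose $e$ is taken by $i$ under $u$ and remains under $v$. Then $b_i(e)=K_i$, so $G(e)=\big(1-2(K_i-a_i(e))\big)/\lambda_i$. For the $m_i$ such items taken by $i$, the numbers $K_i-a_i(e)$ are distinct positive integers. These items contribute at most $-m_i^2/\lambda_i$. Likewise, the $m_i'$ items that $i$ takes under $v$ and that remain under $u$ contribute at most $-m_i'^2/\lambda_i$.

It follows that $\sum_i(m_i^2+m_i'^2)/\lambda_i\le32\delta T$. By Cauchy–Schwarz,

$$\operatorname{dist}(Hu,Hv)^2=\Big(\sum_i(m_i+m_i')\Big)^2\le\Big(2\sum_i\lambda_i\Big)\,32\delta T\le64\delta T.\qquad∎$$

An arbitrary word need not be well balanced. We cut it into factors that are well balanced on average, using the standard energy-increment method.

**Lemma 3.2.** *Let $u$ be a step sequence of duration $T$, cut into $b$ nonempty factors, and let $g\ge1$ be an integer. The factorization can be refined into at most $b2^{g^2}$ factors $u_j$, of durations $T_j$, with the following property. Each $u_j$ has a $5g$-run rearrangement $v_j$ such that $u_j$ and $v_j$ are both $\delta_j$-balanced, where*

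$$\delta_j\ge T_j/g\qquad\text{and}\qquad\sum_j\sqrt{\delta_jT_j}\le 2T/\sqrt g.$$

*Proof.* For a factor $f$ of duration $T_f$, let $P(f)\in\mathbb R^4$ list the total duration of each direction in $f$. Let $\beta_f$ be the least $\delta$ for which $f$ is $\delta$-balanced. The *energy* $\sum_f\|P(f)\|_2^2/T_f$ of any factorization lies in $[0,T]$.

If $\beta_f>0$, split $f$ after a prefix $f'$ that attains $\beta_f$. Let $t$ be the duration of $f'$, and put $z=P(f')-(t/T_f)P(f)$. The energy increases by

$$\|z\|_2^2\Big(\frac1t+\frac1{T_f-t}\Big)\ge\frac{4\beta_f^2}{T_f}.$$

Perform $g^2$ rounds, splitting every factor with $\beta_f>0$ in each round. Some round gains at most $T/g^2$. Take the factorization just before that round. It satisfies $\sum_j\beta_j^2/T_j\le T/(4g^2)$, so $\sum_j\beta_j\le T/(2g)$ by Cauchy–Schwarz.

Now cut $u_j$ at the multiples of $T_j/g$, setting aside each letter that straddles a cut. This leaves fewer than $g$ single letters and at most $g$ pieces, each of duration at most $T_j/g$. Sort each piece by direction, keeping the single letters in place. The result $v_j$ has at most $5g$ runs.

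At the ends of the pieces, $u_j$ and $v_j$ have the same letter counts. Both are therefore $\delta_j$-balanced for $\delta_j=\beta_j+T_j/g$. Since $\sum_j\delta_j\le3T/(2g)$, Cauchy–Schwarz gives the claim. ∎

## 4 Reconfiguration on Rectangular Boards

In this section $B=[w]\times[\ell]$. We show that a step sequence of any length amounts to a short word in one picking system, followed by a permutation of rows and columns.

### 4.1 Construction

The items are the cells of $[2w]\times[2\ell]$. Each row has two agents, which list its cells in the following order of $x$-coordinates:

- the $W$-agent lists $1,2,\dots,w,\ w+1,\dots,2w$;
- the $E$-agent lists $w,w-1,\dots,1,\ w+1,\dots,2w$.

Each column has an $S$-agent and an $N$-agent, defined in the same way. Horizontal letters have duration $2\ell$, and vertical letters have duration $2w$. A word is *short* if it has at most $w$ horizontal and $\ell$ vertical letters. Its duration is then at most $4w\ell$.

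Given a configuration $X$ and a short word $\varphi$, apply $\varphi$ to the set of items outside $X$. Let $Z(X,\varphi)$ be the array with 0 at the remaining items and 1 elsewhere. We compare rows or columns by containment of their sets of 1s.

Suppose $\varphi$ has $a$ letters $W$ and $a'$ letters $E$, and put $p=a+a'$. There are four kinds of columns:

- the *core* columns $a+1,\dots,w-a'$;
- the *spent* columns, which are the other columns in $[w]$;
- the *outer* columns $w+1,\dots,w+p$;
- the *unused* columns, which lie beyond $w+p$.

Rows are classified in the same way by the vertical letters.

For $A\subseteq[p]$, arrange the $w$ core and outer columns from west to east as follows. First come the columns $w+i$ with $i\in A$, in decreasing order. Next comes the core, in its usual order. Last come the columns $w+i$ with $i\in[p]\setminus A$, in increasing order. A set $A'$ arranges the $\ell$ core and outer rows from south to north in the same way. Discarding all other rows and columns gives a configuration $C(X,\varphi,A,A')$ on $B$.

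### 4.2 Functionality

**Lemma 4.1.** *The following hold in $Z(X,\varphi)$, as do the statements with rows and columns exchanged.*

(i) *Spent columns contain only 1s.*

(ii) *A column $x>w$ is contained in every column $x'<x$.*

(iii) *An unused column has 1s only in spent rows.*

*Proof.* All statements hold for the empty word. By symmetry, it suffices to append a horizontal letter when $p<w$.

Consider the columns first. In each active list, the newly spent column is preceded only by spent columns, which gives (i). A cell with $x>w$ is taken only when all cells west of it are 1, which gives (ii). Every row that is not spent has a 0 in column $w+p+1$. Nothing beyond that column is taken, which gives (iii).

For the rows, (i) persists because a 1 never becomes a 0. Statement (ii) persists because the same containment-preserving map is applied to every row. An unused row has 1s exactly in the spent columns, so its agent takes the cell in the newly spent column. This gives (iii). ∎

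**Lemma 4.2.** *A step turns $C(X,\varphi,A,A')$ into a configuration of the same form, by rules that do not depend on $X$.*

- *The step $W$ removes the largest element of $A$. If $A=\emptyset$, it instead appends $W$ to $\varphi$ when $p<w$, and does nothing when $p=w$.*
- *The step $E$ adds the largest element of $[p]\setminus A$ to $A$. If $A=[p]$, it instead appends $E$ to $\varphi$ and sets $A=[p+1]$ when $p<w$, and does nothing when $p=w$.*

*The steps $S$ and $N$ act likewise on $\varphi$ and $A'$.*

*Proof.* We check $W$ on one row. The other directions are symmetric.

Suppose $A\neq\emptyset$, and let $m=\max A$. Removing $m$ moves the westmost column, $w+m$, to the position just before the final columns $w+m+1,\dots,w+p$.

- If the row has a 0 in column $w+m$, then by (ii) it has 0s in all these final columns. The move deletes a leading 0 and appends a 0, as the step does.
- If the row has a 1 there, then by (ii) it has the form $1^c0^{w-c}$, with 0s only in the final columns. Neither the move nor the step changes it.

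Suppose $A=\emptyset$ and $p<w$. The row shows the core and outer columns in the order of the $W$-agent's list. By (i) and (iii), appending $W$ to $\varphi$ appends the 0 of column $w+p+1$, changes the first 0 to a 1, and drops the first core column. This is (1).

If $A=\emptyset$ and $p=w$, then by (ii) every row has the form $1^c0^{w-c}$, so $W$ does nothing. ∎

Since $X$ corresponds to the empty word and empty sets, every step sequence $u$ has a *triple* $(\varphi,A,A')$ such that $Xu=C(X,\varphi,A,A')$ for all $X$.

### 4.3 Theorem

**Theorem 4.3.** *For every $\varepsilon\in(0,1]$ there is $r=2^{O(\varepsilon^{-4})}$ with the following property. On any $w\times\ell$ rectangular board, for every step sequence $u$ there is an $r$-run sequence $v$ with $\operatorname{dist}(u,v)\le\varepsilon w\ell$. Moreover, $v$ uses only directions that occur in $u$.*

*Proof.* Assume $u$ is nonempty. Let $(\varphi,A,A')$ be its triple, and put $g=\lceil(68/\varepsilon)^2\rceil$.

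**Simplifying the word.** Apply Lemma 3.2 to $\varphi$ with $b=1$, and replace the factors by their rearrangements one at a time. The resulting word $\psi$ has at most $5g2^{g^2}$ runs. Lemma 3.1 bounds the error of each replacement, and later letters do not increase it. Hence, for every $X$, the arrays $Z(X,\varphi)$ and $Z(X,\psi)$ differ in at most

$$8\sum_j\sqrt{\delta_jT_j}\le64w\ell/\sqrt g$$

cells. The two words have the same letter counts, so they classify rows and columns identically. The same bound therefore holds for $C(X,\varphi,A,A')$ and $C(X,\psi,A,A')$.

**Simplifying the sets.** Split $[p]$ into at most $g$ intervals of size at most $\lceil w/g\rceil$. Let $\hat A$ consist of the first $|A\cap I|$ elements of each interval $I$. If $w\le g$, then $\hat A=A$. Otherwise each interval has size at most $2w/g$.

The columns indexed by $I$ occupy the same set of positions under $A$ and under $\hat A$. By Lemma 4.1(ii), these columns are nested. Each position therefore changes in at most $c_I$ cells, where $c_I$ is the difference between the tile counts of the first and last columns of $I$. Nesting also gives $\sum_Ic_I\le\ell$. So replacing $A$ by $\hat A$ changes at most $2w\ell/g$ cells.

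Obtain $\hat A'$ from $A'$ in the same way. The total error is at most $68w\ell/\sqrt g\le\varepsilon w\ell$.

**Realizing the new triple.** We use Lemma 4.2 to build a sequence $v$ with triple $(\psi,\hat A,\hat A')$. A single run of $W$ steps empties the current column set and then appends any required run of $W$ letters to the word. The other directions are symmetric. Thus we build $\psi$ with one run for each of its runs. Afterwards the column set is $\emptyset$ or $[p]$.

If $c,\dots,p$ are all inside the current set, or all outside it, then one run of $p-c+1$ steps flips exactly these elements and leaves the word unchanged. Membership in $\hat A$ is constant on each of at most $2g$ intervals. Sweeping upward through these intervals reaches $\hat A$ in at most $2g$ runs. We reach $\hat A'$ in the same way, so $v$ has at most $5g2^{g^2}+4g$ runs.

All letters of $\psi$ occur in $u$. If $u$ has no $E$, then $A=\hat A=\emptyset$. If it has no $W$, then $A=\hat A=[p]$. In both cases, building $\psi$ already produces $\hat A$, so no flips are used. The same holds vertically. ∎

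## 5 Reconfiguration on Boards with Obstacles

With obstacles, we no longer have one picking system for the whole sequence. Over a short time, however, the board behaves like a picking system away from its corners. The cancellation of opposite steps below is a form of the wiping-out rule from hysteresis theory [7].

**Lemma 5.1.** *Give every letter duration 1. Let $u$ and $v$ be $\delta$-balanced rearrangements of each other, of length $T$, where $\delta\ge1$. On every $L\times L$ $k$-board,*

$$\operatorname{dist}(u,v)=O\big(kL\sqrt{\delta T}+k^2T^2\big).$$

*Proof.* Every word of length $T$ is $T$-balanced, so assume $\delta\le T$. By reflection, assume that $u$ has at least as many letters $W$ as $E$, and at least as many $S$ as $N$.

**Padding.** Put $a=\lceil2\delta\rceil$, $q=W^aS^a$ and $\bar q=N^aE^a$. Let $U=quq$ and $V=qvq$, which have length $T'=T+4a=O(T)$. By Lemma 2.1, both $\bar qq$ and $q\bar q$ are within $O(\delta kL)$ of the empty word. Hence

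$$\operatorname{dist}(u,v)\le\operatorname{dist}(\bar qU\bar q,\bar qV\bar q)+O(\delta kL)\le\operatorname{dist}(U,V)+O(\delta kL).$$

The *horizontal offset* of a prefix is its number of letters $W$ minus its number of letters $E$. Along $u$ or $v$, this offset is within $2\delta$ of the nondecreasing linear function joining its initial and final values. Along $U$ or $V$, it therefore stays between 0 and its final value. It also stays within $O(\delta)$ of the linear function joining these two values. The vertical offset has the same properties.

**Discarding bad rows and columns.** Fix a starting configuration and work in the moving frame. Call a row *bad* if it is within $2T'+1$ of the initial position of a horizontal boundary line, and *good* otherwise. Define bad and good columns likewise. There are $O(kT)$ bad rows and columns.

The board moves by at most $T'$ in each coordinate. Thus the segments of a good row depend only on the horizontal offset, and their ends remain in bad columns. The same holds with rows and columns exchanged.

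In the *reduced process*, horizontal letters act only on the segments of good rows, and vertical letters only on those of good columns. Each letter omits $O(k^2T)$ segment operations, and each such operation changes at most two cells. Creating a hole and filling the first hole do not increase distances between sets of holes. Hence the reduced and true outcomes differ in $O(k^2T^2)$ cells.

From now on we use the reduced process. In it, a vertical letter affects a good row only by filling holes in good columns.

**Removing opposite steps.** Call a letter $W$ *fresh* if it takes the horizontal offset to a new maximum. The other horizontal letters form *excursions*. An excursion starts at the current maximum $M$, stays in $[0,M]$, and returns to $M$. Vertical letters may be interleaved with it.

We claim that replacing the horizontal letters of an excursion by blanks does not change the outcome. Treat the excursions in order. Consider a segment of a good row, initially $[\alpha,\beta]$. When the excursion starts, the only horizontal letters so far are $M$ letters $W$. They created holes at $\beta+1,\dots,\beta+M$, all in bad columns. There are two cases.

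- *All these holes remain.* During the excursion, $E$ fills the eastmost hole and creates one at the west end, and $W$ reverses this. At offset $x$, these $M$ holes lie at $\alpha+x,\dots,\alpha+M-1$ and $\beta+1,\dots,\beta+x$. The horizontal letters touch no other hole, and at offset $M$ these holes are restored.

- *One of these holes has been filled.* It was filled by a letter $W$, which fills the westmost hole. So the holes of the segment are exactly its last $c$ cells, for some $c<M$. The tiles, if any, form a solid block, which the excursion slides within the segment. The holes stay within $M$ of its ends, and hence in bad columns. By induction on the letters, at offset $x$ the block is at most $M-x$ cells from the west end. It therefore returns to its starting position.

In both cases, the horizontal letters of the excursion change no cell in a good column and have no net effect elsewhere. Vertical letters read and change only good columns, whose segments do not depend on the horizontal offset. This proves the claim.

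Remove the vertical excursions in the same way. We obtain words $U^*$ and $V^*$ over $W$, $S$ and the blank, and they are rearrangements of each other. The number of letters $W$ in a prefix is the running maximum of the original horizontal offset, and similarly for $S$. If a function is within $O(\delta)$ of a nondecreasing linear function, so is its running maximum. Thus $U^*$ and $V^*$ are $O(\delta)$-balanced.

**The picking system.** Give each segment of a good row a $W$-agent. Its list contains the initial holes of the segment from west to east, followed by one private item for each hole that the segment will create. Define $S$-agents for the segments of good columns likewise.

Making the private items available from the start changes nothing, because on its $j$th turn an agent never passes its $j$th private item. The final holes of the reduced process are therefore the image of the remaining items under a fixed map from items to cells.

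There are at most $kL$ agents of each direction. Multiplying all durations by $kL$ and applying Lemma 3.1 bounds the distance between the reduced outcomes by $O(kL\sqrt{\delta T})$. The words $U$ and $V$ end at the same offsets, so the distance between their true outcomes is the same in the moving frame and on the board. Adding the three errors proves the lemma. ∎

**Theorem 5.2.** *For $k\ge2$, $\tau\ge1$ and $\varepsilon\in(0,1]$, there is $r=2^{O((k\tau/\varepsilon)^4)}$ with the following property. On any $L\times L$ $k$-board, every sequence $u$ of at most $\tau L$ steps has an $r$-run rearrangement $v$ with $\operatorname{dist}(u,v)\le\varepsilon L^2$.*

*Proof.* For a parameter $\gamma>0$, cut $u$ into at most $\lceil\tau/\gamma\rceil$ factors of length at most $\lceil\gamma L\rceil$. Apply Lemma 3.2 with unit durations. Keep each factor with $T_j\le g$, and replace every other $u_j$ by $v_j$. A replaced factor has $\delta_j>1$ and $T_j\le2\gamma L$. By Lemmas 5.1 and 2.1(b), the total error is

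$$O\big(k\tau/\sqrt g+k^2\tau\gamma\big)L^2.$$

This is at most $\varepsilon L^2$ for suitable $g=\Theta((k\tau/\varepsilon)^2)$ and $\gamma=\Theta(\varepsilon/(k^2\tau))$. The number of runs is at most $5g2^{g^2}\lceil\tau/\gamma\rceil$. ∎

## 6 Approximation Scheme

Trying all $r$-run sequences already takes polynomial time for fixed $\varepsilon$. To reach nearly linear time, we round the run lengths. The net displacement must be preserved, since translating a fine pattern by one cell can change most of it. We therefore move the rounded-off steps to the end of the sequence.

**Lemma 6.1.** *On a $w\times\ell$ $k$-board, let $R$ be a run and $d$ a letter. Then $\operatorname{dist}(dR,Rd)$ is at most $4k\ell$ if $d$ is horizontal, and at most $4kw$ if $d$ is vertical.*

*Proof.* By symmetry, let $d=W$. If $R$ is a power of $W$, there is nothing to prove. If $R=E^m$ with $m\ge1$, then both words are within $2k\ell$ of $E^{m-1}$ by Lemma 2.1.

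Let $R$ be vertical, and put $\sigma(X)=(X-(1,0))\cap B$. For every $X$, the sets $XW$ and $\sigma(X)$ differ in at most one cell per row segment, so in at most $k\ell$ cells. The sets $\sigma(X)R$ and $\sigma(XR)$ agree in every column that has the same open cells as its east neighbor. There are at most $k$ other columns. The triangle inequality gives the bound $3k\ell$. ∎

**Theorem 6.2.** *Let $\varepsilon\in(0,1]$, and let the set of allowed directions be arbitrary.*

(a) *On a $w\times\ell$ rectangular board, Closest Reconfiguration can be solved within additive error $\varepsilon w\ell$ in time $2^{2^{O(\varepsilon^{-4})}}w\ell\log(w\ell)$.*

(b) *On an $L\times L$ $k$-board with a budget of at most $\tau L$ steps, where $\tau\ge1$, the budgeted problem can be solved within additive error $\varepsilon L^2$ in time $2^{2^{O((k\tau/\varepsilon)^4)}}L^2\log L$. The returned sequence respects the budget.*

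*Proof.* Put $k=2$ in (a) and $w=\ell=L$ in (b). Call a word *feasible* if it uses only allowed directions and respects the budget, if there is one. Take $r$ from Theorem 4.3 or 5.2 for error $\varepsilon/2$, and put $\eta=\varepsilon/(24kr^2)$.

An *outline* is an $r$-run word in which horizontal run lengths are multiples of $\lceil\eta w\rceil$ not exceeding $w$, and vertical run lengths are multiples of $\lceil\eta\ell\rceil$ not exceeding $\ell$. There are at most $(4/\eta+4)^r$ outlines.

A *tail* is a word with at most $r\eta w$ horizontal and $r\eta\ell$ vertical letters. A step differs from a pure translation in at most two cells per segment. So for every configuration $Q$ and every tail $t$ with net displacement $z$,

$$\operatorname{dist}(Qt,\,Q+z)\le4kr\eta\,w\ell.\tag{3}$$

Let $t_z$ be a shortest word with displacement $z$.

**Algorithm.** For each outline $o$, compute $Q=Xo$. This takes $O(rw\ell)$ time, because a run of length $m$ moves the first $m$ holes of each segment, or all of them if there are fewer, to the other end. Then compute

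$$\operatorname{dist}(Q+z,Y)=|Q|+|Y|-2\,|(Q+z)\cap Y|$$

for all tail displacements $z$, using one convolution and the fast Fourier transform. Among the pairs $(o,z)$ for which $ot_z$ is feasible, choose one minimizing this value, and return $ot_z$. The running time is as stated.

**Correctness.** Some feasible $r$-run word $v$ satisfies $\operatorname{dist}(Xv,Y)\le\mathrm{OPT}+\varepsilon w\ell/2$. We may assume that its horizontal runs have length at most $w$ and its vertical runs at most $\ell$. Round its run lengths down to obtain an outline $o$. Each run loses fewer than $\eta w$ horizontal letters or fewer than $\eta\ell$ vertical letters.

Working from the last run to the first, move each lost letter past the rounded runs that follow it. This turns $v$ into $ot$ for a tail $t$, and Lemma 6.1 gives $\operatorname{dist}(v,ot)\le4kr^2\eta\,w\ell$. If $z$ is the displacement of $t$, then $ot_z$ is feasible, so the algorithm considers $(o,z)$.

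Apply (3) once to $t$ and once to the returned tail. The returned word has error at most

$$\mathrm{OPT}+\big(\varepsilon/2+4kr^2\eta+8kr\eta\big)w\ell\le\mathrm{OPT}+\varepsilon w\ell.\qquad∎$$

For example, suppose the tiles fill at least a fraction $\alpha$ of a rectangle and the target is reachable. With $\varepsilon=\alpha\gamma$, the algorithm puts all but at most a fraction $\gamma$ of the tiles on target cells.

Unless P = NP, the running time in (a) cannot be made polynomial in both $w\ell$ and $1/\varepsilon$. Taking $\varepsilon<1/(w\ell)$ would then solve the NP-hard exact problem.

## 7 Lower Bounds with Limited Directions

Both lower bounds use two counting facts. First, $\{0,1\}^n$ contains a *code* of at least $e^{n/8}$ strings with pairwise Hamming distance at least $n/4$. This is the Gilbert–Varshamov argument: choose strings greedily, noting that by Hoeffding's inequality a ball of radius $n/4$ has at most $2^ne^{-n/8}$ strings. Second, on an $L\times L$ board, the $r$-run words induce at most $(4L+4)^r$ different maps.

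### 7.1 Two Directions on a Square

We build a picking system that counts many exchanges of adjacent letters, and then embed it in a square.

**Words.** Define

$$U_0=(WS)\,W^2S^2,\qquad U_j=U_{j-1}U_{j-1}\,W^{2^{j+1}}S^{2^{j+1}}.$$

Each bracketed pair $(WS)$ is a *choice*. The last two runs of a copy of $U_j$ are *level-$j$ bursts*. The word $U_h$ has $n=2^h$ choices and length $(4h+6)n$. For $\omega\in\{0,1\}^n$, obtain $u_\omega$ from $U_h$ by exchanging the two letters of the $i$th choice whenever $\omega_i=1$.

**Counter construction.** Mark some of the choices. There is one $W$-agent and one $S$-agent at each level $-1,0,\dots,h$. All lists follow one common order of the items.

- For each letter of $U_h$, every agent of that direction *owns* and lists one item. These items are ordered by the positions of their letters in $U_h$, with ties broken arbitrarily.
- For each marked choice, a *prize* item comes just before the items of that choice. Both agents of level $-1$ list it.
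- A level-$j$ burst of direction $d$ is immediately preceded in $U_h$ by $2^j$ letters of the other direction $d'$. The items that the level-$(j-1)$ $d'$-agent owns for these letters are also listed by the level-$j$ $d$-agent.

**Lemma 7.1.** *Start with all items and apply $u_\omega$. Only items owned by the two level-$h$ agents remain. For one of these agents, their number is the number of marked $i$ with $\omega_i=0$. For the other, it is the number of marked $i$ with $\omega_i=1$. The roles of the two agents do not depend on $\omega$.*

*Proof.* By induction, an agent's own item for the current letter is still present at its turn, so it never takes a later item. Exchanging a choice does not affect this, since no $S$-agent lists an item owned for the $W$ of a choice.

Say that an agent has *backlog* $\sigma$ if the items remaining on its list, up to its own item for its latest turn, are exactly its $\sigma$ most recent own items. All backlogs start at 0. A turn on which only the agent's own items are involved preserves its backlog. Two other events can occur.

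- At a marked choice, suppose both level $-1$ agents have backlog 0. The one that moves first takes the prize and gets backlog 1. The other keeps backlog 0.
- At a level-$j$ burst, suppose the active level-$j$ agent has backlog $\sigma\le2^j$, and the level-$(j-1)$ agent of the other direction has backlog $\sigma'\le2^j$. In its $2^{j+1}$ turns, the level-$j$ agent takes its $\sigma$ old items, then the $\sigma'$ items of the lower agent, and then new items of its own. Its backlog becomes $\sigma+\sigma'$, and that of the lower agent becomes 0.

These hypotheses hold by induction along the word. The level $-1$ agents are reset to 0 by the bursts following every choice. An agent of level $j\ge0$ receives at most two transfers, each of size at most $2^j$, before it is reset or the word ends.

Thus each prize creates one unit of backlog, which moves up through the levels and changes direction at each transfer. At the end, all units are at level $h$. The agent holding a unit is determined by the direction that won its prize. ∎

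**Theorem 7.2.** *For every sufficiently small $\varepsilon>0$, there are an $L\times L$ rectangular board and a word $u$ over $\{W,S\}$ such that every step sequence $v$ with $\operatorname{dist}(u,v)\le\varepsilon L^2$ has $2^{\Omega(\varepsilon^{-1/4})}$ runs.*

*Proof.* Take two strings $\omega,\omega'$ from a code of length $n=2^h$. After possibly exchanging them, at least $n/8$ indices have $\omega_i=0$ and $\omega_i'=1$. Mark exactly these choices. By Lemma 7.1, the sets of items left by $u_\omega$ and $u_{\omega'}$ are at distance at least $n/4$.

Add a dummy agent for each of the two directions. Put $|U_h|$ new items at the front of the common order, listed by both dummies. Also put each item that has only one listing agent on the list of the dummy of the other direction. The dummies take exactly the new items, so the outcome is unchanged. Every item is now listed by exactly one agent of each direction. There are $p=h+3$ agents of each direction, and at most $M=(h+4)|U_h|$ items.

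Number the agents of each direction $1,\dots,p$, and number the items in the common order. If item $s$ has $W$-agent $a$ and $S$-agent $b$, place holes at all cells

$$(pi+b,\ pj+a)\qquad\text{with } i,j\in\mathbb Z,\quad i+j=2M+s.$$

Each row of this infinite pattern is a copy of a $W$-agent's list, and each column is a copy of an $S$-agent's list. Deleting the westmost hole of every row, or the southmost hole of every column, therefore removes all copies of the items taken by the corresponding letter.

Put $L=p(2M+1)$. Both deletion rules commute with restriction to the quadrant $x,y\le L$. All holes in that quadrant lie in $[L]^2$, and each item has more than $M$ copies there. Let $X$ be the configuration on $[L]^2$ with these holes. In the moving frame, the steps $W$ and $S$ create holes only to the east or north of the original square. Inside that square, they act by the two deletion rules. Since $u_\omega$ and $u_{\omega'}$ have the same displacement,

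$$\operatorname{dist}(u_\omega,u_{\omega'})\ge Mn/4\ge cL^2/h^4$$

for an absolute constant $c>0$. The side length $L$ depends only on $h$, and $L=2^{O(h)}$.

Choose the largest $h$ with $c/h^4>2\varepsilon$. No word is then within $\varepsilon L^2$ of two of the words $u_\omega$ from the code. If each of them has an $r$-run replacement, then $(4L+4)^r\ge e^{n/8}$. Hence $r=\Omega(2^h/h)=2^{\Omega(\varepsilon^{-1/4})}$. ∎

This bound concerns replacements that work for all starting configurations, as in Theorem 4.3. It is not a lower bound on the running time of approximation algorithms.

### 7.2 Three Directions on a Convex Board

In the hierarchy of [8], the class just above rectangles consists of the convex boards. Theorem 4.3 does not extend to this class, and the length bound in Theorem 5.2 cannot be removed.

Let $B_s$ be the T-shaped board with *bar* $[3s]\times[s]$ and *stem* $\{s+1,\dots,2s\}^2$. It is convex and has eight corners. Let $X_s$ be the configuration that fills the stem.

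**Theorem 7.3.** *On $B_s$ there is a word $u$ over $\{W,S,E\}$ such that every step sequence $v$ with $\operatorname{dist}(X_su,X_sv)<s^2/4$ has $\Omega(s/\log s)$ runs.*

*Proof.* Given $\omega\in\{0,1\}^s$, let $u_\omega$ consist of $s$ phases. Phase $i$ is $S$ if $\omega_i=0$, and $E^sSW^s$ if $\omega_i=1$.

The occupied rows in the stem are full, so horizontal steps do not move them. Each $S$ releases one row into the bar and lowers the rows released earlier. At the end of each phase from phase $i$ onward, the $i$th released row lies in the middle third of the bar if $\omega_i=0$, and in the west third if $\omega_i=1$. No released row is ever blocked.

Each index on which two strings differ therefore contributes $2s$ to the distance between their outcomes. A code gives at least $e^{s/8}$ outcomes at pairwise distance at least $s^2/2$. If each has an $r$-run approximation with error below $s^2/4$, then $(12s+4)^r\ge e^{s/8}$. ∎

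## 8 Conclusion and Future Work

On a rectangular board, reconfiguring identical tiles is NP-hard, but it can be solved in nearly linear time up to any fixed fraction of the area. A bounded number of runs reproduces every step sequence to this accuracy, and that number is exponential in a power of $1/\varepsilon$.

Several questions remain open. Can an algorithm that adapts to the starting configuration run in time singly exponential in a power of $1/\varepsilon$? For sparse swarms, can the error be bounded by a fraction of the number of tiles? Is there an approximation scheme for labeled tiles? Finally, Theorem 7.3 uses three directions. With only two perpendicular directions, can the length bound in Theorem 5.2 be removed for scaled copies of a fixed board?
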